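\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry,mathpazo,enumerate,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\ \hfill $\square$\par\vspace{5pt}}
\newcommand{\property}[2]{\par\vspace{5pt}\noindent\textbf{#1:} #2\par\vspace{5pt}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Endowment splitting and fixed-ratio trade under strategy-proof reallocation rules in classical exchange economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exchange economies with two or more non-disposable commodities, a variable population, and all continuous, strictly monotonic, and strictly convex preferences. Suppose that a rule is \emph{strategy-proof} and \emph{endowments-splitting-proof}, meets the \emph{endowments lower bound}, and never stops all trade when a newcomer joins an economy in which someone was gaining. We prove that all its net trades, in all economies, are multiples of one vector. Exchange thus reduces to reallocating one composite commodity among agents with single-peaked preferences. Neither anonymity, non-bossiness, nor continuity of the rule is assumed. If agents can use any number of false names, immunity to this manipulation and the \emph{endowments lower bound} alone imply that whoever gives up some commodity trades in one of finitely many directions that do not depend on preferences.

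\vspace{5pt}
\noindent \emph{JEL} classification: D51, D71, D82
\end{abstract}

\section{Introduction}

An agent who trades through a central procedure may hand part of her endowment to an outsider, let both take part, and collect both assignments. Think of a clearing house where firms swap several kinds of permits and any firm can register a subsidiary. \cite{Thomson14} calls a rule \emph{endowments-splitting-proof} if this never pays. He shows that in classical exchange economies the Walrasian rule fails the test, as do the standard egalitarian-equivalent rules. \cite{Bonifacio22} finds a different picture when there is one commodity and preferences are single-peaked: there, the proportional reallocation rule passes it. It is natural to ask how much of this positive result can be carried over to many commodities. We show that, for \emph{strategy-proof} rules and under two provisos, trade can never have more than one dimension.

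We work with deterministic rules that distribute exactly the aggregate endowment of $\ell\geq 2$ commodities and are defined for all continuous, strictly monotonic, and strictly convex preferences. The first proviso is the \emph{endowments lower bound}: taking part harms nobody. The second, \emph{trade persistence}, says that if someone gains from trade and one more agent arrives, then some trade still takes place. It does not say who trades, how much, or on what terms. It follows from \emph{efficiency} and the \emph{endowments lower bound}, and also from Thomson's \emph{withdrawal-proofness}. Our results are as follows.

\begin{enumerate}[(i)]
\item If a rule is \emph{strategy-proof}, \emph{endowments-splitting-proof}, and \emph{trade persistent}, and meets the \emph{endowments lower bound}, then there is a vector $d$ of which every net trade is a multiple (Theorem~\ref{main}). The same $d$ serves for all populations, preferences, and endowments. For instance, if the rule ever lets an agent trade apples for money, it can never let anyone trade bananas for money. Conversely, each $d$ with coordinates of both signs is used by a rule with these four properties (Proposition~\ref{converse}).

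\item If zero endowments are allowed and the rule ignores agents who own nothing, \emph{strategy-proofness} can be deleted from the hypotheses in (i) (Corollary~\ref{outsiders}).

\item Suppose that a rule meets the \emph{endowments lower bound} and is \emph{false-name-proof}, that is, no agent gains by dividing her endowment among any number of identities with arbitrary preferences. Then, even without \emph{trade persistence}, an agent who gives up some commodity trades in one of at most $\ell(\ell-1)$ directions. These are determined by her endowment and the total endowment of the others (Theorem~\ref{posted}). As a consequence, such a rule can miss all gains from trade in arbitrarily large economies made up of two fixed types (Corollary~\ref{large}).
\end{enumerate}

The closest earlier work is \cite{BJ95}, where population and endowments are fixed. They show that two-agent rules that are \emph{strategy-proof} and meet the \emph{endowments lower bound} trade in finitely many prespecified proportions. For more agents they obtain a similar characterization by adding anonymity, non-bossiness, and a condition on ties, and the number of proportions can grow with the population. Some addition is needed, since otherwise one agent's preference can set the terms on which the others trade. Indeed, relaxing some of their requirements makes room for approximately Walrasian outcomes in large economies \citep{CH98,Kovalenkov02}. We use variable population properties in place of their three additional conditions, and in Theorem~\ref{main} a single line is left. Unlike them, we determine the terms of trade but not the rationing. Our two-agent step (Lemma~\ref{twoagents}) is in substance part of their two-agent theorem; we prove it in the form we need.

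\emph{False-name-proofness} comes from auction theory \citep{YSM04}. \cite{YSM05} design a false-name-proof double auction around a threshold price fixed in advance. Our results show that, in the present model, fixing terms in advance is unavoidable. \cite{PMSM24} characterize the second-price auction using symmetry, non-wastefulness, incentive compatibility, a payment normalization, and immunity to one fake bidder. As they do, we settle the two-agent case first and then use induction on the population. Their agents have one-dimensional types and nothing to sell, and the arguments for the two steps are different.

Section~\ref{prelim} sets up the model and builds the preferences used in the proofs. Section~\ref{fixed} introduces fixed-ratio rules and analyzes two-agent economies. Section~\ref{manip} contains the main results, and Section~\ref{final} discusses their scope. The Appendix shows that no hypothesis of Theorem~\ref{main} can be dropped.

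\section{Preliminaries}\label{prelim}

\subsection{Model}

There are $\ell\geq2$ commodities. For $x,y\in\mathbb{R}^\ell$, let $x^a$ be the amount of commodity $a$. Write $x\geqslant y$ if $x^a\geq y^a$ for each $a$, and $x\gg y$ if all these inequalities are strict. Let $\|x\|=\sum_a|x^a|$ and $\one=(1,\dots,1)$. The \textbf{direction} of $x\neq0$ is $x/\|x\|$. A vector is \textbf{mixed} if it has both a positive and a negative coordinate. A \textbf{bundle} is an element of $\mathbb{R}^\ell_+$.

Let $\mathcal{R}$ be the set of continuous, strictly monotonic, and strictly convex preferences over bundles, and let $P_i$ be the strict part of $R_i\in\mathcal{R}$. These are the preferences represented by the class $\mathcal{U}$ of continuous, strictly quasi-concave functions on $\mathbb{R}^\ell_+$ that are strictly increasing in each coordinate. We often name a preference by one of its representations. The minimum of two members of $\mathcal{U}$ belongs to $\mathcal{U}$. Endowments are drawn from a set $W$, which may be either $\mathbb{R}^\ell_+$ or $\mathbb{R}^\ell_{++}$.

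Potential agents are indexed by $\mathbb{N}$. For a finite nonempty $N\subset\mathbb{N}$, an \textbf{economy} is a pair $e=(R,\omega)\in\mathcal{E}^N\equiv\mathcal{R}^N\times W^N$. A \textbf{reallocation rule} $\varphi$ assigns to each economy a list of bundles $(\varphi_i(e))_{i\in N}$ with $\sum_{i\in N}\varphi_i(e)=\sum_{i\in N}\omega_i$. Agent $i$'s \textbf{net trade} is $\Delta\varphi_i(e)=\varphi_i(e)-\omega_i$.

\subsection{Basic properties}

The first two properties are standard.

\property{Endowments lower bound}{For each $e=(R,\omega)\in\mathcal{E}^N$ and each $i\in N$, $\varphi_i(e)\,R_i\,\omega_i$.}

\property{Strategy-proofness}{For each $e=(R,\omega)\in\mathcal{E}^N$, each $i\in N$, and each $R_i'\in\mathcal{R}$, $\varphi_i(e)\,R_i\,\varphi_i(R_i',R_{-i},\omega)$.}

A crude way to deter splitting is to close the market whenever one more agent shows up. The next property excludes this.

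\property{Trade persistence}{For each $e=(R,\omega)\in\mathcal{E}^N$ and each pair of distinct agents $i,j\in N$, if $\varphi_i(R_{-j},\omega_{-j})\,P_i\,\omega_i$, then $\varphi(e)\neq\omega$.}

A Pareto efficient rule that meets the \emph{endowments lower bound} is \emph{trade persistent}, because the reallocation chosen without $j$, together with $\omega_j$, Pareto dominates $\omega$. So is a \emph{withdrawal-proof} rule, that is, one under which no agent can stay out and then share resources with a participant so that both are better off. Indeed, if \emph{trade persistence} fails, $j$ can stay out and $i$ can pay her a small fraction of her assignment.

\subsection{Two ways of building preferences}

For $u\in\mathcal{U}$, let $U(u,x)=\{y\in\mathbb{R}^\ell_+:u(y)\geq u(x)\}$. We call $v\in\mathcal{U}$ a \textbf{sharpening of $\boldsymbol{u}$ at $\boldsymbol{x}$} if $u(y)>u(x)$ for each $y\in U(v,x)\setminus\{x\}$. This is the familiar strict Maskin monotonic transformation, and the next lemma collects standard facts about it.

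\begin{lemma}\label{sharp}
Let $u\in\mathcal{U}$ and let $x$ be a bundle.
\begin{enumerate}[(i)]
\item There is a sharpening $v$ of $u$ at $x$. Given $x'$ with $u(x')>u(x)$, it can be chosen so that $v(x')>v(x)$.
\item Let $v\in\mathcal{U}$, and let $Y$ be a nonempty compact set of bundles on which $u<u(x)$. There is $m\in\mathcal{U}$ such that $m=u$ on $Y$, $U(m,y)\subseteq U(u,y)$ for each $y\in Y$, and $U(m,x)\subseteq U(v,x)$.
\item Under a strategy-proof rule, an agent's assignment does not change when her preference is replaced by a sharpening at that assignment.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\theta\in(0,1)$, let $H^a(y)=(1-\theta)y^a+\theta\min\{y^a,x^a\}$ and $v=u\circ H$. Each $H^a$ is a concave and strictly increasing function of $y^a$, so $v\in\mathcal{U}$. Also, $v(x)=u(x)$. If $y\in U(v,x)\setminus\{x\}$, then $y^a>x^a$ for some $a$. Hence $y\geqslant H(y)$ and $y\neq H(y)$, so $u(y)>v(y)\geq u(x)$. Finally, $v(x')\to u(x')$ as $\theta\to0$.

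(ii) Apply an increasing affine transformation to $v$ so that its values on $Y\cup\{x\}$ lie strictly between $\max_Y u$ and $u(x)$. Then $m=\min\{u,v\}$ equals $u$ on $Y$ and equals $v$ at $x$, which gives the inclusions.

(iii) Let $x$ and $y$ be the old and new assignments. By \emph{strategy-proofness}, the new preference ranks $y$ at least as high as $x$. If $y\neq x$, the old preference then ranks $y$ above $x$, contradicting \emph{strategy-proofness}.
\end{proof}

Throughout, $g(x)=\sum_a\log(1+x^a)$. This function is nonnegative, strictly increasing, and strictly concave, and $|g(x)-g(y)|\leq\|x-y\|$. Adding a positive multiple of $g$ to a continuous, concave, nondecreasing function yields a member of $\mathcal{U}$.

We also need agents who accept little besides fractions of one given trade, possibly topped up by gifts. Let $w$ be a bundle, let $z$ be mixed or zero, and let $\varepsilon>0$. We call $u\in\mathcal{U}$ \textbf{$\boldsymbol{(w,z,\varepsilon)}$-cautious} if
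\begin{equation}\label{cautious}
w+x\in U(u,w)\quad\Longrightarrow\quad x\geqslant tz-\varepsilon\|x\|\one\ \text{ for some }t\in[0,1].
\end{equation}

\begin{lemma}\label{caut}
Let $w$, $z$, and $\varepsilon$ be as above.
\begin{enumerate}[(i)]
\item There is a $(w,z,\varepsilon)$-cautious $u$ with $u(w)=0$. If $z$ is mixed, $u$ can be chosen so that, for some neighborhood $V$ of $z$, we have $u(w+sy)>0$ whenever $y\in V$, $s\in(0,1]$, and $w+sy\geqslant0$.
\item If $z$ is mixed and $w+z\geqslant0$, each member of $\mathcal{U}$ has a $(w,z,\varepsilon)$-cautious sharpening at $w+z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\rho(x)$ be the least $r\geq0$ such that $x\geqslant tz-r\one$ for some $t\in[0,1]$. This is the sup-norm distance from $x$ to the closed convex set $\{tz:t\in[0,1]\}+\mathbb{R}^\ell_+$, so $\rho$ is continuous, convex, and nonincreasing. If $z$ is mixed, pick $a$ with $z^a>0$ and $\eta\in(0,z^a/\|z\|)$. If $z=0$, let $a=1$ and $\eta=1$. Define
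$$u(w+x)=-\rho(x)+\frac{\varepsilon}{2}\Big[x^a+\eta\big(g(w+x)-g(w)\big)\Big].$$
Then $u\in\mathcal{U}$ and $u(w)=0$. The bracket is at most $2\|x\|$, so $u(w+x)\geq0$ implies $\rho(x)\leq\varepsilon\|x\|$, which is \eqref{cautious}. If $z$ is mixed and $s\in(0,1]$, then
$$u(w+sy)\geq s\Big[-\|y-z\|+\frac{\varepsilon}{2}\big(y^a-\eta\|y\|\big)\Big],$$
and the last bracket is positive for $y$ near $z$.

(ii) Apply Lemma~\ref{sharp}(ii) to the function $u$ just built, with $Y=\{w\}$, $x=w+z$, and $v$ a sharpening of the given function at $w+z$.
\end{proof}

\section{Fixed-ratio reallocation rules}\label{fixed}

\subsection{Definition}

\begin{definition}
A reallocation rule $\varphi$ is a \textbf{fixed-ratio rule} if there is a mixed vector $d$ such that, for each $N$, each $e\in\mathcal{E}^N$, and each $i\in N$, we have $\Delta\varphi_i(e)=t_i(e)\,d$ for some $t_i(e)\in\mathbb{R}$.
\end{definition}

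Given $d$, the numbers $t$ with $\omega_i+td\geqslant0$ form a compact interval containing $0$. On it, $R_i$ induces a single-peaked preference, whose peak we denote by $\tau_i$. All that a fixed-ratio rule does is to choose numbers $t_i$ in these intervals that add up to zero. This is the one-commodity reallocation problem of \cite{KPS98} and \cite{Bonifacio22}, written in net trades, except that the intervals are bounded and the induced preferences depend on endowments.

The following rules ration the long side of the market according to weights. Let $\mu:W\to\mathbb{R}_+$ be positive at each nonzero endowment.

\property{Weighted fixed-ratio rule, $\boldsymbol{\varphi^{d,\mu}}$}{For each $e\in\mathcal{E}^N$ and each $i\in N$, $\varphi^{d,\mu}_i(e)=\omega_i+t_id$, where
$$t_i=\begin{cases}\min\{\tau_i,\lambda\mu(\omega_i)\}&\text{if }\sum_{j\in N}\tau_j\geq0,\\ \max\{\tau_i,-\lambda\mu(\omega_i)\}&\text{if }\sum_{j\in N}\tau_j<0,\end{cases}$$
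and $\lambda\geq0$ is chosen so that $\sum_{j\in N}t_j=0$.}

\noindent Such a $\lambda$ exists by continuity, and the $t_i$ do not depend on its choice. We write $\varphi^d$ for the rule with $\mu(w)=\|w\|$. It is the counterpart of the proportional reallocation rule.

\begin{example}\rm
Let $\ell=2$ and $d=(1,-1)$. Three agents have utility $\sqrt{x^1}+\sqrt{x^2}$ and endowments $(1,7)$, $(1,3)$, and $(4,1)$. Their peaks are $3$, $1$, and $-\frac32$, and their weights under $\varphi^d$ are $8$, $4$, and $5$. Hence $\lambda=\frac18$ and $(t_1,t_2,t_3)=(1,\frac12,-\frac32)$. \hfill$\Diamond$
\end{example}

\subsection{Two-agent economies}

In this subsection, $\varphi$ is any \emph{strategy-proof} rule that meets the \emph{endowments lower bound}. Fix two agents $i,j$ and their endowments. Let $f(u_i,u_j)$ be agent $i$'s net trade, and let $T$ be the range of $f$. For $z$ with $-\omega_i\leqslant z\leqslant\omega_j$, write $u_i[z]=u_i(\omega_i+z)$ and $u_j[z]=u_j(\omega_j-z)$. The set $T$ is bounded, and its nonzero elements are mixed by the \emph{endowments lower bound}. Let
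$$D_{ij}(\omega_i,\omega_j)=\big\{z/\|z\|:z\in T\setminus\{0\}\big\}.$$
Then $D_{ji}(\omega_j,\omega_i)=-D_{ij}(\omega_i,\omega_j)$, and this set is empty if either endowment is zero.

\begin{lemma}\label{revealed}
If $z=f(u_i,u_j)$ and $z'=f(u_i',u_j')$, there is $k\in\{i,j\}$ such that $u_k[z]\geq u_k[z']$ and $u_k'[z']\geq u_k'[z]$. In particular, $z\geqslant z'$ implies $z=z'$.
\end{lemma}
\begin{proof}
Suppose there is no such $k$. Then $z\neq z'$. Take $k\in\{i,j\}$, and let $x$ and $x'$ be her bundles at $z$ and $z'$. One of her two inequalities fails, say $u_k(x')>u_k(x)$; the other case is symmetric. By Lemma~\ref{sharp}(i), $u_k$ has a sharpening at $x$ that still ranks $x'$ above $x$. By Lemma~\ref{sharp}(ii) with $Y=\{x\}$, we can combine it with a sharpening of $u_k'$ at $x'$. The result $m_k$ is a sharpening both of $u_k$ at $x$ and of $u_k'$ at $x'$. With two agents, either assignment determines the other. So, changing one preference at a time, Lemma~\ref{sharp}(iii) gives both $f(m_i,m_j)=z$ and $f(m_i,m_j)=z'$, a contradiction.

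If $z\geqslant z'$ and $z\neq z'$, strict monotonicity makes the second inequality fail for $i$ and the first fail for $j$. This proves the last statement.
\end{proof}

The next lemma says that two different directions cannot both be acceptable to both agents \citep[compare][]{BJ95}.

\begin{lemma}\label{twoagents}
Let $y,z\in T$. If there are $p,q\gg0$ such that $p\cdot y$ and $p\cdot z$ are positive while $q\cdot y$ and $q\cdot z$ are negative, then $y$ and $z$ have the same direction. Consequently, $D_{ij}(\omega_i,\omega_j)$ has at most $\ell(\ell-1)$ elements.
\end{lemma}
\begin{proof}
We begin with a claim, which also holds with the roles of the agents exchanged.

\vspace{5pt}
\noindent\textbf{Claim:} \emph{Let $z\in T\setminus\{0\}$, and suppose that $u_i[tz]<u_i[z]$ for each $t\in[0,1)$. Then $u_j[f(u_i,u_j)]\geq u_j[z]$ for each $u_j\in\mathcal{U}$.}

Let $z=f(u_i^*,u_j^*)$. By Lemma~\ref{caut}(ii), $u_j^*$ has an $(\omega_j,-z,\varepsilon)$-cautious sharpening $u_j^\varepsilon$ at $\omega_j-z$. Let $x_\varepsilon=f(u_i,u_j^\varepsilon)$. If $x_\varepsilon\neq z$, the definition of a sharpening prevents $u_j^\varepsilon[x_\varepsilon]\geq u_j^\varepsilon[z]$ and $u_j^*[z]\geq u_j^*[x_\varepsilon]$ from holding together, so the agent given by Lemma~\ref{revealed} is $i$. Thus $u_i[x_\varepsilon]\geq u_i[z]$, and this is trivially true if $x_\varepsilon=z$. By the \emph{endowments lower bound} for $j$, $x_\varepsilon\leqslant t_\varepsilon z+\varepsilon\|x_\varepsilon\|\one$ for some $t_\varepsilon\in[0,1]$. Any limit point $(x,t)$ of $(x_\varepsilon,t_\varepsilon)$ as $\varepsilon\to0$ therefore satisfies $x\leqslant tz$ and $u_i[z]\leq u_i[x]\leq u_i[tz]$. This forces $t=1$, and then $x=z$. So $x_\varepsilon\to z$. By \emph{strategy-proofness}, $u_j[f(u_i,u_j)]\geq u_j[x_\varepsilon]$, and the Claim follows by continuity.

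\vspace{5pt}
Now let $y,z,p,q$ be as in the statement. If $y$ and $z$ have different directions, they are linearly independent. After perturbing $p$, we may then assume that $(p\cdot y,p\cdot z)$ and $(q\cdot y,q\cdot z)$ are not proportional. As $r$ moves along the segment from $p$ to $q$, the numbers $r\cdot y$ and $r\cdot z$ therefore change sign at different points. Exchanging $y$ and $z$ if necessary, assume that $r\cdot z$ does so first. Replace $p$ by a point just before the first change and $q$ by a point just after the second. We obtain
$$p\cdot y>p\cdot z>0\qquad\text{and}\qquad q\cdot(-z)>q\cdot(-y)>0.$$

Fix $\varepsilon>0$. For small $\eta>0$, the function $x\mapsto p\cdot x+\eta g(x)$ is strictly increasing along the segment $Y$ from $\omega_i$ to $\omega_i+z$, and is higher still at $\omega_i+y$. Use Lemma~\ref{sharp}(ii) to combine it with an $(\omega_i+y,0,\varepsilon)$-cautious function. We get $u_i$ such that $u_i[tz]$ is strictly increasing in $t\in[0,1]$ and
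\begin{equation}\label{upi}
u_i[x]\geq u_i[y]\quad\Longrightarrow\quad x-y\geqslant-\varepsilon\|x-y\|\one.
\end{equation}
In the same way, using $q$, we get $u_j$ such that $u_j[ty]$ is strictly increasing in $t\in[0,1]$ and
\begin{equation}\label{upj}
u_j[x]\geq u_j[z]\quad\Longrightarrow\quad z-x\geqslant-\varepsilon\|z-x\|\one.
\end{equation}
By the Claim and its mirror image, $x=f(u_i,u_j)$ satisfies the premises of both \eqref{upi} and \eqref{upj}. Add the conclusions and let $\varepsilon\to0$. Since $T$ is bounded, $z\geqslant y$. As $z\neq y$, this contradicts Lemma~\ref{revealed}.

Finally, let $(a,b)$ be an ordered pair of distinct commodities. Taking $p$ and $q$ close to the $a$-th and $b$-th unit vectors, we see that all $z\in T$ with $z^a>0>z^b$ have the same direction. Each nonzero element of $T$ is of this form for some pair.
\end{proof}

\section{Variable population manipulations}\label{manip}

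\subsection{Endowments-splitting-proofness}

We use the property in the form studied by \cite{Bonifacio22}, following \cite{Thomson14}. The host invites only one guest, and she keeps reporting her true preference.

\property{Endowments-splitting-proofness}{Let $e=(R,\omega)\in\mathcal{E}^N$, $i\in N$, $j\notin N$, and $R_j\in\mathcal{R}$, and let $\omega_i',\omega_j'\in W$ add up to $\omega_i$. Let $e'$ be obtained from $e$ by giving $i$ the endowment $\omega_i'$ and adding agent $j$ with $(R_j,\omega_j')$. Then $\varphi_i(e)\,R_i\,[\varphi_i(e')+\varphi_j(e')]$.}

\begin{theorem}\label{main}
Each strategy-proof, endowments-splitting-proof, and trade persistent reallocation rule that meets the endowments lower bound is a fixed-ratio rule.
\end{theorem}

The proof has three steps. First, a direction used by one pair of agents spreads to other pairs with larger endowments. Second, this leaves room for only one line in two-agent economies. Third, the line is inherited by all larger economies.

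\begin{lemma}\label{spread}
Let $\varphi$ satisfy the hypotheses of Theorem~\ref{main}. Let $i,j,k$ be distinct agents, and let $\omega_i,\omega_j,\omega_k\in W$ with $\omega_k\neq0$. Then, for each $h\in\{i,k\}$,
$$D_{ij}(\omega_i,\omega_j)\subseteq D_{hj}(\omega_i+\omega_k,\omega_j).$$
\end{lemma}
\begin{proof}
Let $z\neq0$ be a net trade of $i$ in an economy with agents $i,j$ and endowments $\omega_i,\omega_j$. Then $z$ is mixed and $\omega_i\neq0$. We use the following fact twice.

\vspace{5pt}
\noindent\textbf{Claim:} \emph{For each small $\varepsilon>0$, let $\alpha,\beta,\gamma\in\mathbb{R}^\ell$ be vectors, depending on $\varepsilon$, that add up to zero and are not all zero. Suppose that, for some $s,t\geq0$ also depending on $\varepsilon$,
$$\alpha\geqslant sz-\varepsilon\|\alpha\|\one,\qquad\beta\geqslant-tz-\varepsilon\|\beta\|\one,\qquad\gamma\geqslant-\varepsilon\|\gamma\|\one.$$
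Then $\beta\neq0$ for small $\varepsilon$, and the direction of $-\beta$ tends to that of $z$ as $\varepsilon\to0$.}

Rescale so that $\|\alpha\|+\|\beta\|+\|\gamma\|=1$. Since $z$ is mixed, $s$ and $t$ stay bounded. At any limit point we have $\alpha\geqslant sz$, $\beta\geqslant-tz$, and $\gamma\geqslant0$. Adding up gives $0\geqslant(s-t)z$. Hence $s=t$, and the three inequalities are equalities. By the normalization, $\beta=-z/(2\|z\|)$ at every limit point. This proves the Claim.

\vspace{5pt}
Agent $h$ will be the host. Let $m$ be the other member of $\{i,k\}$, who will be the guest. Put $w=\omega_i+\omega_k$, $\Omega=w+\omega_j$, and $B=\{x:0\leqslant x\leqslant\Omega\}$, and choose $L>0$ with $L\|z\|\geq\|\Omega\|$. Fix $\delta>0$. Let $v$ be the $(w,Lz,\delta)$-cautious function of Lemma~\ref{caut}(i), and choose a constant $K$ such that $v+K>0$ on $B$.

For $\varepsilon\in(0,\delta)$, let $c_i$, $c_j$, and $c_k$ be the functions of Lemma~\ref{caut}(i) for $(\omega_i,z,\varepsilon)$, $(\omega_j,-z,\varepsilon)$, and $(\omega_k,0,\varepsilon)$, respectively. The set
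$$F=\{x+x':x,x'\in B,\ c_h(x)\geq0,\ c_m(x')\geq0\}$$
is compact and contains $w$. Since $\omega_m\neq0$, $c_m(x')\geq0$ implies $x'\neq0$. Therefore $c_h>0$ on $F$, and there is $M>0$ with $Mc_h\geq v+K$ on $F$. Define
$$u_h=\min\{Mc_h,\,v+K\},\qquad u_m=c_m,\qquad u_j=c_j.$$
On $B$, the function $u_h$ has the same sign as $c_h$. On $F$, it equals $v+K$.

Let $e$ be the economy with agents $i,j,k$, these preferences, and endowments $\omega_i,\omega_j,\omega_k$. In the economy without $k$, both $i$ and $j$ prefer the trade $z$ to no trade. By Lemma~\ref{revealed}, one of them finds the outcome there at least as good as $z$, and so is better off than at her endowment. By \emph{trade persistence}, the net trades $x_i,x_j,x_k$ at $e$ are not all zero. By the \emph{endowments lower bound}, $c_n(\omega_n+x_n)\geq0$ for each $n\in\{i,j,k\}$. Hence
$$w-x_j=\varphi_h(e)+\varphi_m(e)\in F,$$
and the Claim applies to $(x_i,x_j,x_k)$. So, as $\varepsilon\to0$, the direction of $-x_j$ tends to that of $z$. Also, $\|x_j\|\leq\|\Omega\|\leq\|Lz\|$. Since $v$ does not depend on $\varepsilon$, Lemma~\ref{caut}(i) lets us fix $\varepsilon\in(0,\delta)$ such that $v(w-x_j)>0$.

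Now consider the two-agent economy in which $h$ has $(u_h,w)$ and $j$ has $(u_j,\omega_j)$. Let $y_\delta$ be the net trade of $h$ there. She can produce $e$ by inviting $m$. By \emph{endowments-splitting-proofness},
$$v(w+y_\delta)+K\geq u_h(w+y_\delta)\geq u_h(w-x_j)=v(w-x_j)+K>K.$$
Thus $v(w+y_\delta)>0$, and in particular $y_\delta\neq0$. The function $v$ is $(w,Lz,\delta)$-cautious, $u_j$ is $(\omega_j,-z,\delta)$-cautious, and $j$ is at least as well off as at her endowment. So the Claim applies to $(y_\delta,-y_\delta,0)$, with $\delta$ in place of $\varepsilon$. The direction of $y_\delta$ therefore tends to that of $z$ as $\delta\to0$. These directions belong to $D_{hj}(w,\omega_j)$, which is finite by Lemma~\ref{twoagents}. Hence the direction of $z$ belongs to it as well.
\end{proof}

\begin{lemma}\label{oneline}
Let $\varphi$ satisfy the hypotheses of Theorem~\ref{main}. There is a mixed vector $d$ such that all net trades in all two-agent economies are multiples of $d$.
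\end{lemma}
\begin{proof}
Let $D^*$ be the union of the sets $D_{ij}(\omega_i,\omega_j)$ over all ordered pairs of agents and all endowments. Then $D^*=-D^*$. If $D^*$ is empty, any mixed $d$ will do.

By Lemma~\ref{spread}, a direction remains available when we add a nonzero endowment to the first side and either keep that side's name or replace it by any name other than the partner's. The same holds for the second side, because $D_{ji}=-D_{ij}$. Rename the first side with a new name outside $\{1,2\}$, then the second side as $2$, and then the first side as $1$. This shows that each element of $D^*$ lies in some $D_{12}(\omega_1,\omega_2)$ with nonzero endowments. Moreover, for nonzero endowments,
$$D_{12}(\omega_1,\omega_2)\cup D_{12}(\omega_1',\omega_2')\subseteq D_{12}(\omega_1+\omega_1',\omega_2+\omega_2').$$
So any two elements of $D^*$ lie in a common set $D_{12}$.

Suppose that $d,d'\in D^*$ are linearly independent. Since $d$ is mixed, the vectors $r\gg0$ with $r\cdot d=0$ form a nonempty relatively open subset of the hyperplane $d^\perp$. Hence one of them satisfies $r\cdot d'\neq0$. Likewise, there is $r'\gg0$ with $r'\cdot d'=0$ and $r'\cdot d\neq0$. As $D^*=-D^*$, we may change the signs of $d$ and $d'$ so that $r\cdot d'>0$ and $r'\cdot d<0$. For small $\eta>0$, the vectors $p=r+\eta d$ and $q=r'-\eta d'$ are strictly positive, $p\cdot d$ and $p\cdot d'$ are positive, and $q\cdot d$ and $q\cdot d'$ are negative. This contradicts Lemma~\ref{twoagents}.
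\end{proof}

In passing to larger economies, the difficulty is that the rule may be bossy: sharpening one agent's preference can change all other assignments. We get around this by adding up her incentive constraints over all possible guests, so that only the total of the others' trades matters.

\begin{lemma}\label{induction}
Let $\varphi$ be strategy-proof and endowments-splitting-proof, and let $p\gg0$. If $p\cdot\Delta\varphi_i(e)=0$ for each agent in each two-agent economy, the same holds in each economy.
\end{lemma}
\begin{proof}
One-agent economies are trivial. Let $n\geq3$, and assume the statement for $n-1$ agents. Take $e=(R,\omega)\in\mathcal{E}^N$ with $|N|=n$, and $i\in N$. Put $x=\varphi_i(e)$ and $B=\{y:0\leqslant y\leqslant\sum_{j\in N}\omega_j\}$, and fix $\varepsilon>0$.

Let $v(y)=p\cdot y+\eta g(y)$, with $\eta>0$ so small that $\eta g\leq\varepsilon$ on $B$. Let $\sigma$ be a sharpening of $R_i$ at $x$ with $\sigma(x)=0$. For $M>0$, the function $u=\min\{v,\,v(x)+M\sigma\}$ is also a sharpening of $R_i$ at $x$. On the compact set $\{y\in B:y\geqslant x,\ v(y)\geq v(x)+\varepsilon\}$ we have $\sigma>0$, so we can choose $M$ such that $u=v$ there. At any other $y\in B$ with $y\geqslant x$, we have $u(y)\geq v(x)>v(y)-\varepsilon$. Therefore, for each $y\in B$,
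\begin{equation}\label{linear}
u(y)\leq p\cdot y+\varepsilon,\qquad\text{and}\qquad u(y)\geq p\cdot y-\varepsilon\ \text{ if }y\geqslant x.
\end{equation}

Let $\widetilde e$ be $e$ with $R_i$ replaced by $u$. By Lemma~\ref{sharp}(iii), $\varphi_i(\widetilde e)=x$. For $j\in N\setminus\{i\}$, let $e^j$ be obtained from $\widetilde e$ by removing $j$ and giving $i$ the endowment $\omega_i+\omega_j$. By the induction hypothesis, \eqref{linear}, and \emph{endowments-splitting-proofness} at $e^j$,
$$p\cdot(\omega_i+\omega_j)+\varepsilon\geq u(\varphi_i(e^j))\geq u(x+\varphi_j(\widetilde e))\geq p\cdot(x+\varphi_j(\widetilde e))-\varepsilon.$$
That is, $p\cdot\Delta\varphi_i(e)+p\cdot\Delta\varphi_j(\widetilde e)\leq2\varepsilon$. Since $\sum_{j\neq i}\Delta\varphi_j(\widetilde e)=-\Delta\varphi_i(e)$, adding over $j\neq i$ gives
$$(n-2)\,p\cdot\Delta\varphi_i(e)\leq2(n-1)\varepsilon.$$
As $\varepsilon$ is arbitrary, $p\cdot\Delta\varphi_i(e)\leq0$. This holds for each $i\in N$, and net trades add up to zero, so equality holds for each $i$.
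\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $d$ be given by Lemma~\ref{oneline}. By Lemma~\ref{induction}, each net trade in each economy is orthogonal to every $p\gg0$ with $p\cdot d=0$. These vectors span $d^\perp$, because $d$ is mixed. So each net trade is a multiple of $d$.
\end{proof}

When zero endowments are allowed, it is natural to treat an agent who owns nothing as an outsider.

\property{Null-endowment independence}{For each $e=(R,\omega)\in\mathcal{E}^N$ and each pair of distinct agents $i,j\in N$, if $\omega_j=0$, then $\varphi_i(e)=\varphi_i(R_{-j},\omega_{-j})$.}

\begin{corollary}\label{outsiders}
Let $W=\mathbb{R}^\ell_+$. Each endowments-splitting-proof, trade persistent, and null-endowment independent reallocation rule that meets the endowments lower bound is a fixed-ratio rule.
\end{corollary}
\begin{proof}
It suffices to prove \emph{strategy-proofness}. By \emph{null-endowment independence} and feasibility, a host who gives all her endowment to her guest receives nothing and can be deleted from the economy. Take $e\in\mathcal{E}^N$, $i\in N$, $R_i'\in\mathcal{R}$, and $j\notin N$. Let $\widetilde e$ be $e$ with $i$ replaced by $j$, who has $(R_i,\omega_i)$. Agent $i$ can turn $e$ into $\widetilde e$ by giving everything to $j$, so $\varphi_i(e)\,R_i\,\varphi_j(\widetilde e)$. Agent $j$ can turn $\widetilde e$ into $(R_i',R_{-i},\omega)$ by giving everything to $i$, so $\varphi_j(\widetilde e)\,R_i\,\varphi_i(R_i',R_{-i},\omega)$. Transitivity completes the proof.
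\end{proof}

\subsection{False-name-proofness}

If identities are free, an agent need not stop at one guest, and need not appear under her own name. The next property adapts that of \cite{YSM04} to economies with endowments. It implies both \emph{strategy-proofness} and \emph{endowments-splitting-proofness}.

\property{False-name-proofness}{Let $e=(R,\omega)\in\mathcal{E}^N$ and $i\in N$. Let $S\subset\mathbb{N}$ be finite, nonempty, and disjoint from $N\setminus\{i\}$, and let $(R_S',\omega_S')\in\mathcal{E}^S$ satisfy $\sum_{s\in S}\omega_s'=\omega_i$. If $e'=(R_S',R_{-i},\omega_S',\omega_{-i})$, then $\varphi_i(e)\,R_i\,\sum_{s\in S}\varphi_s(e')$.}

Every ratio allowed by Theorem~\ref{main} is compatible even with this stronger property. The argument extends the one given by \cite{Bonifacio22} for the proportional reallocation rule. Superadditivity plays the same role in claims problems \citep{deFrutos99,Ju03}.

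\begin{proposition}\label{converse}
Let $d$ be mixed, and suppose that $\mu(w+w')\geq\mu(w)+\mu(w')$ for all $w,w'\in W$. Then $\varphi^{d,\mu}$ is false-name-proof and trade persistent, and meets the endowments lower bound. In particular, this holds for $\varphi^d$.
\end{proposition}
\begin{proof}
Each $t_i$ lies between $0$ and $\tau_i$, which gives the \emph{endowments lower bound}. Trade takes place if and only if some peak is positive and some peak is negative, which gives \emph{trade persistence}.

Suppose that $i$ gains by replacing herself with $S$, and use primes for the resulting economy. Then $t_i\neq\tau_i$. Assume $t_i<\tau_i$; the other case is symmetric. The first line of the definition then applies at $e$, and $t_i=\lambda\mu(\omega_i)$. By single-peakedness, $\sum_{s\in S}t_s'>t_i$. So some $k\in N\setminus\{i\}$ has $t_k'<t_k\leq\tau_k$. The first line therefore applies at $e'$ as well, and $\lambda'\mu(\omega_k)=t_k'<t_k\leq\lambda\mu(\omega_k)$. Hence $\lambda'<\lambda$, and
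$$\sum_{s\in S}t_s'\leq\lambda'\sum_{s\in S}\mu(\omega_s')\leq\lambda\mu(\omega_i)=t_i,$$
a contradiction.
\end{proof}

Without \emph{trade persistence}, the terms of trade can vary with endowments (see the Appendix). Under \emph{false-name-proofness}, however, they still come from a short list that no preference can alter.

\begin{theorem}\label{posted}
Let $\varphi$ be a false-name-proof reallocation rule that meets the endowments lower bound. For each $w,w'\in W$ there is a set $D(w,w')$ of at most $\ell(\ell-1)$ directions with the following property. For each $e=(R,\omega)\in\mathcal{E}^N$ with $|N|\geq2$ and each $i\in N$, either $\Delta\varphi_i(e)\geqslant0$ or the direction of $\Delta\varphi_i(e)$ belongs to $D(\omega_i,\sum_{j\neq i}\omega_j)$.
\end{theorem}
\begin{proof}
We first show that $D_{ij}(w,w')$ does not depend on the names $i$ and $j$. Suppose that $i$, with $(u,w)$, receives $x$ in an economy with $j$. Replace her by an agent $k\neq j$ whose endowment is $w$ and whose preference $v$ is a sharpening of $u$ at $x$. Let $y$ be the assignment of $k$. Each of $i$ and $k$ can pose as the other, so $u(x)\geq u(y)$ and $v(y)\geq v(x)$. Hence $y=x$, and $D_{ij}(w,w')\subseteq D_{kj}(w,w')$. The second agent can be renamed in the same way, so all these sets coincide. Call the common set $D(w,w')$. By Lemma~\ref{twoagents}, it has at most $\ell(\ell-1)$ elements.

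Now suppose that $z=\Delta\varphi_i(e)$ has a negative coordinate. By the \emph{endowments lower bound}, $z$ is mixed. Let $w'=\sum_{j\neq i}\omega_j$. By Lemma~\ref{caut}(ii), $R_i$ has an $(\omega_i,z,\varepsilon)$-cautious sharpening $u^\varepsilon$ at $\omega_i+z$. If $R_i$ is replaced by $u^\varepsilon$ in $e$, then by Lemma~\ref{sharp}(iii) the other agents still receive $w'-z$ in total.

Consider a two-agent economy in which $i$ has $(u^\varepsilon,\omega_i)$, and her partner has endowment $w'$ and a $(w'-z,0,\varepsilon)$-cautious preference. Let $x_\varepsilon$ be the net trade of $i$ there. The partner can pose as the whole group $N\setminus\{i\}$, so she finds $w'-x_\varepsilon$ at least as good as $w'-z$. Together with the \emph{endowments lower bound} for $i$, this gives
$$t_\varepsilon z-\varepsilon\|x_\varepsilon\|\one\leqslant x_\varepsilon\leqslant z+\varepsilon\|z-x_\varepsilon\|\one$$
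for some $t_\varepsilon\in[0,1]$. Any limit point $(x,t)$ as $\varepsilon\to0$ satisfies $tz\leqslant x\leqslant z$. Since $z$ has a negative coordinate, $t=1$ and $x=z$. So $x_\varepsilon\to z$. For small $\varepsilon$, the direction of $x_\varepsilon$ lies in the finite set $D(\omega_i,w')$, and hence so does the direction of $z$.
\end{proof}

With two commodities, Theorem~\ref{posted} says that, pure gifts aside, each agent faces at most one buying price and one selling price, both set before any preference is reported. A large market does not remove the resulting loss.

\begin{corollary}\label{large}
Let $\varphi$ be a false-name-proof reallocation rule that meets the endowments lower bound, and let $w\gg0$. There are $u,u'\in\mathcal{U}$ such that
\begin{enumerate}[(i)]
\item two agents with $(u,w)$ and $(u',w)$ could both gain by trading with each other, and
\item for infinitely many $n$, nobody trades in any $n$-agent economy in which each agent has $(u,w)$ or $(u',w)$.
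\end{enumerate}
\end{corollary}
\begin{proof}
Let $D_n=D(w,(n-1)w)$. Along a subsequence, these sets have the same size and their elements converge. Choose $p\gg0$ orthogonal to none of the limits. There are then $\kappa>0$ and infinitely many $n$ such that $|p\cdot d|\geq\kappa$ for each $d\in D_n$.

Let $u(x)=p\cdot x+\eta g(x)$ and $u'(x)=p'\cdot x+\eta g(x)$. Here $\eta>0$ and $p'\gg0$ are chosen so that $\eta+\|p'-p\|<\kappa$ and the two gradients at $w$ are not proportional. Since $w\gg0$, the latter condition gives (i).

Take one of these values of $n$ and an economy as in (ii), and let $x\neq0$ be a net trade in it. By the \emph{endowments lower bound}, $p\cdot x>-\kappa\|x\|$. By Theorem~\ref{posted}, either $x\geqslant0$ or $|p\cdot x|\geq\kappa\|x\|$. In both cases $p\cdot x>0$. Since net trades add up to zero, they must all be zero.
\end{proof}

\section{Final comments}\label{final}

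One-commodity economies with single-peaked preferences are usually motivated by assuming that prices are rigid. Under the hypotheses of Theorem~\ref{main}, both the rigidity and the single dimension are consequences of incentives. The designer chooses one vector and a way of rationing along it. Proposition~\ref{converse} gives a family of admissible rationing schemes, but we have not described all of them.

The proof of Theorem~\ref{main} uses \emph{trade persistence} only when a third agent joins two others. Beyond that point, Lemma~\ref{induction} needs nothing except the two incentive properties.

Our arguments rely on the full domain $\mathcal{R}$, and in particular on preferences with kinks. We do not know whether the theorems hold on the smooth, homothetic, or quasi-linear subdomains. The arguments also use the fact that rules are deterministic and discard nothing. Allowing disposal, as a double auction that runs a surplus does, seems the most interesting next step.

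\appendix

\section{Independence of the axioms in Theorem~\ref{main}}

Each rule below satisfies three of the four hypotheses and is not a fixed-ratio rule. We use the fact that $\varphi^d$ makes two agents with strictly positive endowments trade for some preferences.

\property{Without endowments-splitting-proofness}{Associate a mixed vector $d(R_3)$ with each $R_3\in\mathcal{R}$, so that these vectors are not all proportional. If agents $1$, $2$, and $3$ are present, apply $\varphi^{d(R_3)}$ to the economy formed by $1$ and $2$, and let all others keep their endowments. Otherwise, nobody trades. No agent affects the terms of her own trade, and an arrival never cancels a trade. The other three properties thus follow from Proposition~\ref{converse}.}

\property{Without trade persistence}{Apply $\varphi^{d(\Omega)}$, where $\Omega$ is the aggregate endowment and the mixed vectors $d(\Omega)$, for $\Omega\gg0$, are not all proportional. False names do not change $\Omega$. So this rule is \emph{false-name-proof} and meets the \emph{endowments lower bound}.}

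\property{Without the endowments lower bound}{Give agent $i$ the fraction $\|\omega_i\|^2/\sum_{j\in N}\|\omega_j\|^2$ of the aggregate endowment (and nothing if the latter is zero). Preferences are ignored, and splitting never raises this fraction. Nobody trades if and only if all nonzero endowments are equal, a condition that survives the departure of an agent. So the rule is \emph{trade persistent}. With two agents endowed with $w\gg0$ and $2w$, the first has net trade $-\frac25w$, which is not a multiple of a mixed vector.}

\property{Without strategy-proofness}{We define $\varphi$ by induction on the number of agents. If $\omega$ is Pareto efficient at $e$, let $\varphi(e)=\omega$. Otherwise, by continuity and strict monotonicity, there is a reallocation $y$ that every agent prefers to $\omega$. Let $\varphi(e)=\omega+\theta(y-\omega)$, which every agent prefers to $\omega$ for each $\theta\in(0,1]$. To choose $\theta$, let $e^{ij}$ be the economy obtained from $e$ when $j$ leaves and gives her endowment to $i$. If endowments are not efficient at $e^{ij}$, then $\varphi_i(e^{ij})\,P_i\,(\omega_i+\omega_j)$. There are finitely many such pairs, so for small $\theta$ all of them satisfy
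\begin{equation}\label{merge}
\varphi_i(e^{ij})\,R_i\,[\varphi_i(e)+\varphi_j(e)].
\end{equation}
If endowments are efficient at $e^{ij}$, then \eqref{merge} holds for every $\theta$. Otherwise, giving $\varphi_i(e)+\varphi_j(e)$ to $i$ and $\varphi_k(e)$ to each other agent $k$ would Pareto dominate the endowments of $e^{ij}$. Finally, when $\varphi(e)=\omega$, \eqref{merge} follows from the \emph{endowments lower bound}, which $\varphi$ meets by construction. So $\varphi$ is \emph{endowments-splitting-proof}. It trades exactly when endowments are inefficient, so it is \emph{trade persistent}.

To see that it is not a fixed-ratio rule, let $d$ be mixed. Take two agents with strictly positive endowments and differentiable concave utilities, whose gradients at their endowments are not proportional and both have a positive inner product with $d$. The rule makes them trade, but no nonzero trade along $d$ is acceptable to both.}

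\begin{thebibliography}{99}

\bibitem[Barber\`a and Jackson(1995)]{BJ95}
Barber\`a, S. and M.~O. Jackson (1995): ``Strategy-proof exchange,'' \emph{Econometrica}, 63, 51--87.

\bibitem[Bonifacio(2022)]{Bonifacio22}
Bonifacio, A.~G. (2022): ``Variable population manipulations of reallocation rules in economies with single-peaked preferences,'' arXiv:2210.12794.

\bibitem[C\'ordoba and Hammond(1998)]{CH98}
C\'ordoba, J.~M. and P.~J. Hammond (1998): ``Asymptotically strategy-proof Walrasian exchange,'' \emph{Mathematical Social Sciences}, 36, 185--212.

\bibitem[de Frutos(1999)]{deFrutos99}
de Frutos, M.~A. (1999): ``Coalitional manipulations in a bankruptcy problem,'' \emph{Review of Economic Design}, 4, 255--272.

\bibitem[Ju(2003)]{Ju03}
Ju, B.-G. (2003): ``Manipulation via merging and splitting in claims problems,'' \emph{Review of Economic Design}, 8, 205--215.

\bibitem[Klaus et~al.(1998)]{KPS98}
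Klaus, B., H. Peters, and T. Storcken (1998): ``Strategy-proof division with single-peaked preferences and individual endowments,'' \emph{Social Choice and Welfare}, 15, 297--311.

\bibitem[Kovalenkov(2002)]{Kovalenkov02}
Kovalenkov, A. (2002): ``Simple strategy-proof approximately Walrasian mechanisms,'' \emph{Journal of Economic Theory}, 103, 475--487.

\bibitem[Pan et~al.(2024)]{PMSM24}
Pan, M., B. Mazorra, C. Schlegel, and A. Mamageishvili (2024): ``On Sybil-proof mechanisms,'' arXiv:2407.14485.

\bibitem[Thomson(2014)]{Thomson14}
Thomson, W. (2014): ``New variable-population paradoxes for resource allocation,'' \emph{Social Choice and Welfare}, 42, 255--277.

\bibitem[Yokoo et~al.(2004)]{YSM04}
Yokoo, M., Y. Sakurai, and S. Matsubara (2004): ``The effect of false-name bids in combinatorial auctions: New fraud in internet auctions,'' \emph{Games and Economic Behavior}, 46, 174--188.

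\bibitem[Yokoo et~al.(2005)]{YSM05}
Yokoo, M., Y. Sakurai, and S. Matsubara (2005): ``Robust double auction protocol against false-name bids,'' \emph{Decision Support Systems}, 39, 241--252.

\end{thebibliography}

\end{document}
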